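# The Price of Collusion for Deterministic Revelation Mechanisms in Decentralized Verifiable Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who outsources a verifiable computation wants many providers to solve it, and has a fixed reward with which to pay them. Gong, Kate, Psomas and Terzoglou showed that, when more expensive providers are faster, an auction can engage nearly all of the $k^*$ providers that the client could afford. The best reward-monotone non-revelation rule engages about a $1-1/e$ fraction. Their analysis excludes collusion.

We study what remains of this advantage when one provider is willing to help another at no cost to herself. We consider deterministic, individually rational auctions that pay only selected providers. Suppose that the auction is anonymous and discards bids above the total reward, and fix integers $k_1<k_2<\cdots$. Engaging $j$ providers whenever $k^*\ge k_j$ requires $\sum_j 1/k_j\le 1$, even if only pairs collude. If the sum is below $1$, a fixed list of prizes achieves this against all coalitions. With $n$ providers and a constant additive loss, the optimal fraction is therefore $(1+o(1))/\ln n$. In contrast, the known non-revelation rules keep their constant fractions under collusion, for generic costs. Without the two assumptions on the auction, we prove an asymptotic upper bound of $1-1/e$. Finally, $k^*-O(\log k^*)$ providers can be engaged if every colluder must gain strictly, or in expectation if the auction may randomize.

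## 1 Introduction

Markets for proofs and other verifiable computations pay several providers for the same task, so that no single provider can delay or censor it. Gong, Kate, Psomas and Terzoglou [GKPT24] model this as a mechanism design problem. Each provider has a private cost and completion time, and more expensive providers are faster. The benchmark $k^*$ is the largest number of providers whose costs fit within the client's reward.

Their main finding is a *revelation gap*. Their Harmonic Rule pays solutions by order of arrival and attracts at least $(1-1/e)k^*-8$ providers. This is asymptotically optimal among reward-monotone non-revelation rules. Their Inverse Generalized Second Price auction (I-GSP), run with parameter $k^*$, engages $k^*-1$ providers and also obtains a fast solution.

I-GSP pays a provider the bid of the next faster one. A selected provider who raises her bid slightly therefore keeps her own reward and increases her neighbor's. This manipulation involves two providers, and no money changes hands. Collusion is one of the directions that [GKPT24] leave open.

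We ask *how much decentralization a revelation mechanism can guarantee if it must rule out such favors*.

### 1.1 Our contribution

Call a mechanism *pair-proof* if no coalition of one or two agents can misreport so that a member gains and no member loses. Throughout, mechanisms are individually rational and pay only the agents they select. They are deterministic except in Theorem 5.2.

In Section 3 we study mechanisms that are *anonymous* and *open*. An open mechanism discards bids above the total reward, so an agent can leave unnoticed. Both properties are natural in a permissionless market.

- We show that every such pair-proof mechanism is dominated, on a suitable infinite set of completion times, by one fixed list of prizes (Theorem 3.2).
- This determines the achievable guarantees, apart from one boundary case (Theorem 3.3). Selecting $j$ agents whenever $k^*\ge k_j$ is impossible if $\sum_j1/k_j>1$, and possible if $\sum_j1/k_j<1$.
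- Consequently, the optimal fraction of $k^*$, with a constant additive loss, is $(1+o(1))/\ln n$. Moreover, a mechanism that always selects someone must sometimes select only one agent when all $n$ are affordable (Corollary 3.4).
- When no cost is a unit fraction, the equilibria of the Equal Reward and Harmonic rules of [GKPT24] withstand all coalitions (Proposition 3.5).

For this class of mechanisms, then, collusion reverses the revelation gap and makes it unbounded.

In Section 4 we drop anonymity and openness. No pair-proof mechanism guarantees $\alpha k^*-O(1)$ agents for a constant $\alpha>1-1/e$, so none asymptotically beats the Harmonic Rule (Theorem 4.1). We also consider standard budget-feasible procurement, where costs are unrelated to times. There, the condition $\sum_j1/k_j\le1$ is necessary for *all* deterministic pair-proof mechanisms once $n$ is large enough (Theorem 4.2).

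In Section 5 we show that both determinism and the willingness of indifferent agents to help are needed for these bounds. A block version of I-GSP selects $k^*-O(\log k^*)$ agents, and no coalition can make all its members strictly better off (Theorem 5.1). A randomized version is group strategyproof in expectation, with the same asymptotic guarantee (Theorem 5.2).

### 1.2 Related work

**Decentralized procurement.** Our model and benchmark are those of [GKPT24]. Recent work studies procurement that spreads a task across providers [GNR26] and procurement from adversarial providers [BNW26]. Anagnostides et al. [ABL+26] prove a price of anarchy lower bound of $2$ for deterministic cost-oblivious payment rules, by changing costs in a way that preserves an equilibrium. The proof of Theorem 4.1 combines a similar idea with a harmonic sum like that of [GKPT24, Theorem 3.4].

**Budget-feasible mechanisms.** Without completion times, maximizing the number of selected agents is the unit-value case of Singer's problem [Sin10]. Truthful mechanisms achieve a constant approximation, and $1-1/e$ in large markets [AGN14]. Balkanski et al. [BGG+22] obtain constant approximations with deterministic clock auctions, which resist coalitions whose members must all gain strictly. They also show that deterministic posted prices cannot achieve a constant approximation for additive or symmetric valuations. Theorem 4.2 is a lower bound for unit values that covers every deterministic pair-proof mechanism. A harmonic sum also underlies the logarithmic lower bound of Chan and Chen [CC14] for sellers with many units.

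**Collusion.** We use group strategyproofness as in cost sharing [Mou99]. Juarez [Jua13] shows that, if indifferent agents are never served, the group strategyproof cost-sharing mechanisms are the sequential ones. Paes Leme, Schneider and Zhang [PSZ23] study the related requirement of nonbossiness [SS81]. They show that it forces sequential posted prices for one item, but allows more for several. Goldberg and Hartline [GH05] show that resisting side payments forces posted prices.

These characterizations do not apply here. We assume no tie-breaking rule and no side payments. Except in Theorem 4.2, we also require incentives only on profiles in which more expensive agents are faster, which is the restriction that makes I-GSP possible. Our use of Ramsey's theorem to reduce a rule to an order-invariant one follows Yao [Yao81] and Naor and Stockmeyer [NS95].

## 2 Preliminaries

The client has a reward of $1$ and a deadline $T$. Each agent $i\in[n]$ has a type $(c_i,t_i)$, with cost $c_i\ge0$ and time $t_i\in(0,T]$. A profile of types or bids is *consistent* if $c_i>c_j$ implies $t_i<t_j$. An *instance* is a consistent profile of types. Its decentralization factor is
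$$k^*=\max\Big\{|S|:\sum_{i\in S}c_i\le1\Big\}.$$
As in [GKPT24], decentralization guarantees are required only when some cost is below $1$.

**Revelation mechanisms.** Agent $i$ submits a bid $(\hat c_i,\hat t_i)$ with $\hat t_i\ge t_i$. The mechanism selects a set of agents and gives them nonnegative rewards $r_i$ that sum to at most $1$. A selected agent has utility $r_i-c_i$. An unselected agent is not paid and has utility $0$. All our mechanisms are individually rational (IR): when the bids form an instance, each selected agent receives at least her reported cost.

A mechanism is *open* if it discards all bids with cost above $1$, so that its outcome depends only on the remaining bids. An agent who submits such a bid *withdraws*. A mechanism is *anonymous* if permuting the bids among the agents permutes the outcome accordingly, whenever the bids of cost at most $1$ have distinct times.

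**Collusion.** In a deviation by a coalition, its members submit any allowed bids, possibly truthful ones, and everyone else bids truthfully.

**Definition 2.1 (Pair-proofness and group strategyproofness).** A deviation is *profitable* if no member's utility decreases and some member's utility increases. A mechanism is *pair-proof* if no coalition of size at most two has a profitable deviation at any instance. It is *group strategyproof* if no coalition of any size has one. It is *weakly group strategyproof* if no deviation increases the utility of every member.

Our lower bounds use only two consequences of pair-proofness. The first is incentive compatibility (IC): no agent gains by deviating alone. The second is

> **(H)** If an agent deviates alone and her utility does not decrease, then no other agent's utility increases.

**Decentralization.** The following definition describes a guarantee at all scales at once.

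**Definition 2.2 (Schedule).** A *schedule* is a sequence of positive integers $k_1<\dots<k_h\le n$. A mechanism *meets* it if, for every $j$, it selects at least $j$ agents in every instance with $k^*\ge k_j$.

**Useful technical facts.** We call an agent *absent* if her type is $(2,T/4)$. By IR, she is never selected when she bids truthfully. In our constructions all other agents are *present*, meaning that they have cost at most $1$ and time at least $T/2$. An instance is *flat* if all present agents have cost $0$. In a flat instance, utilities equal rewards.

The next three lemmas concern an arbitrary deterministic pair-proof mechanism.

**Lemma 2.1.** *Let $I$ and $I'$ be instances that differ only in the type of agent $j$.*

*(a) Suppose that only her cost changes, to $c_j'$, and that she is selected in $I$ with reward $r$. If $r>c_j'$, she is selected in $I'$. If she is selected in $I'$, her reward there is $r$, and every other agent has the same utility in $I$ and $I'$.*

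*(b) Suppose that she is present and unselected in $I$, and absent in $I'$. Then no agent has lower utility in $I'$ than in $I$. If the mechanism is open, all utilities are the same.*

*Proof.* (a) In each instance, $j$ can submit her bid from the other. If $r>c_j'$, IC gives her positive utility in $I'$, so she is selected. If she is selected in both, IC in the two directions shows that her rewards are equal. Neither deviation then changes her utility, and we apply (H) to each.

(b) In $I'$, agent $j$ can submit her bid from $I$, because it has a later time. She remains unselected, so (H) gives the first statement. If the mechanism is open, she can also withdraw from $I$. This produces the outcome of $I'$, and (H) gives the opposite inequalities. ∎

**Lemma 2.2.** *Give the agents of a set $A$ distinct times $t_i\ge T/2$ and disjoint open intervals $J_i\subseteq(0,1)$, with higher intervals for faster agents. Let all other agents be absent. There are costs $c_i\in J_i$ with the following property. In every instance in which each $i\in A$ is absent or has type $(c_i,t_i)$ or $(0,t_i)$, every selected agent of type $(c_i,t_i)$ has positive utility.*

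*Proof.* Draw each $c_i$ independently and uniformly from a set of $n3^n+1$ points of $J_i$. Fix one of the at most $3^n$ patterns, an agent $i$, and the other costs. By Lemma 2.1(a), agent $i$ receives the same reward at every cost at which she is selected. So at most one value of $c_i$ has her selected with utility $0$. A union bound completes the proof. ∎

**Lemma 2.3.** *Suppose that the mechanism is open. Let $I$ be an instance in which every agent is present or absent, and the present agents have distinct times. There is a flat instance on a subset of the present agents, with the same times, in which every agent with positive utility in $I$ receives the same reward as in $I$.*

*Proof.* Repeat the following step until the instance is flat. If some present agent is unselected, make her absent. Otherwise, lower to $0$ the cost of the slowest present agent with positive cost. By IR, her reward exceeds her new cost.

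Each step preserves consistency. By Lemma 2.1, each step also preserves the reward of every agent with positive utility. The process ends after at most $2n$ steps. ∎

We also use Ramsey's theorem [Ram30]. If the $m$-subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $m$-subsets of the same color. In the finite version, a sufficiently large ground set contains such a subset of any prescribed size. Repeated application handles all $m$ up to a given bound simultaneously.

## 3 Open Anonymous Mechanisms

We first give a simple group strategyproof mechanism (Theorem 3.1). We then show that no open anonymous pair-proof mechanism improves on it (Theorems 3.2 and 3.3). Finally, we compare the result with non-revelation mechanisms (Proposition 3.5).

### 3.1 Warm-up: the Prize Ladder resists all coalitions

A *ladder* is a sequence $p_1\ge\dots\ge p_n\ge0$ with sum at most $1$. The mechanism $\mathcal M^p$ visits the agents in increasing order of reported time, breaking ties by index. If $s$ agents have been selected so far, the next agent's *offer* is $p_{s+1}$. She is selected, and paid her offer, if her reported cost is strictly below it. This mechanism is open, anonymous and IR.

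**Theorem 3.1 (Prize Ladder).** *For every ladder $p$, the mechanism $\mathcal M^p$ is group strategyproof.*

*Proof.* Let $w_1,w_2,\dots$ be the agents selected under truthful bids, in order. Each has positive utility. Consider a profitable deviation, and a member $i$ who gains. Her new reward $P$ exceeds her truthful offer. Let $a$ be the number of prizes of value at least $P$. Then $w_1,\dots,w_a$ exist and precede $i$ in the true order.

Suppose that some $w_b$ with $b\le a$ is selected after the deviation. If she is a member, her reward is at least $p_b\ge P$. If she is not, she still precedes $i$, because $i$ can only report a later time. In both cases she receives one of the first $a$ prizes, as does $i$. So $w_1,\dots,w_a$ cannot all be selected.

Let $b\le a$ be the largest index such that $w_b$ is unselected after the deviation. She is not a member, since she loses utility. Her new offer is at most her cost, which is below $p_b$. Thus the first $b$ prizes are awarded before her turn. The agents $w_{b+1},\dots,w_a$ and $i$ all come after her, and each receives one of the first $a$ prizes. In total, $a+1$ agents hold these $a$ prizes, a contradiction. ∎

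### 3.2 Every pair-proof mechanism is dominated by a ladder

A ladder pays its large prizes even when many cheap agents are available. To do better, a mechanism would have to cancel those prizes as competition grows. The next theorem shows that it cannot.

**Theorem 3.2 (Ladder domination).** *Let $\mathcal M$ be deterministic, open, anonymous and pair-proof, and let $\epsilon>0$. There are a ladder $p$ and an infinite set $\mathcal T\subseteq[T/2,T]$ with the following property. In every instance whose agents of cost at most $1$ have distinct times in $\mathcal T$, the $j$-th largest reward among agents with positive utility is at most $p_j+\epsilon$.*

*Proof.* Let $X$ be the finite set of multiples of $\epsilon$ in $(0,1)$. For a set $\tau\subseteq[T/2,T]$ of $m\le n$ times, let $F(\tau)$ be the flat instance whose present agents have these times. The agent in *position* $j$ is the $j$-th fastest present agent. By anonymity, her reward depends only on $\tau$ and $j$.

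Color $\tau$ by recording, for every $x\in X$, the set of positions whose reward exceeds $x$. By Ramsey's theorem, there is an infinite set $\mathcal T$ on whose subsets this set of positions depends only on $m$ and $x$. Denote it by $P^m_x$. All sets of times below are subsets of $\mathcal T$.

**Claim 3.1.** *$P^m_x=\{1,\dots,N^m_x\}$ for some $N^m_x\ge0$.*

*Proof.* Suppose that $j\notin P^m_x$ and $j+1\in P^m_x$. Take times $s_1<\dots<s_{m+1}$, and consider the flat instance that uses all of them except $s_{j+2}$. The agent with time $s_j$ receives at most $x$. By reporting $s_{j+2}$, she moves to position $j+1$ and receives more than $x$. This contradicts IC. ∎

**Claim 3.2.** *$N^{m+1}_x\ge N^m_x$ for all $m<n$.*

*Proof.* Suppose not, and let $q=N^{m+1}_x+1\le N^m_x$. Write $G_i(\tau)$ for the instance obtained from $F(\tau)$ by raising the costs of the first $i$ positions to $x$.

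Let $|\tau|$ be $m$ or $m+1$. The first $q-1$ positions of $F(\tau)$ have rewards above $x$. Raise their costs one at a time, fastest first. By Lemma 2.1(a), $G_{q-1}(\tau)$ has the same rewards as $F(\tau)$.

Now let $|\tau|=m+1$, and let $a$ and $b$ be the agents in positions $q$ and $q+1$. We make three observations.

First, $a$ has utility $0$ in $G_q(\tau)$. Otherwise her reward there would exceed $x$. By Lemma 2.1(a) it would then exceed $x$ in $G_{q-1}(\tau)$, contrary to $q>N^{m+1}_x$.

Second, $b$ has utility above $x$ in $G_q(\tau)$. Indeed, $a$ loses nothing by withdrawing. Doing so produces the outcome of $G_{q-1}(\tau')$, where $\tau'$ omits her time. There $b$ is in position $q\le N^m_x$, so her utility exceeds $x$. By (H), her utility in $G_q(\tau)$ is at least as large.

Third, raise the cost of $b$ to $x$. By Lemma 2.1(a), in $G_{q+1}(\tau)$ position $q+1$ has positive utility and position $q$ has utility $0$.

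This conclusion holds for every $\tau$ of size $m+1$. Take times $s_1<\dots<s_{m+2}$, and consider $G_{q+1}$ on all of them except $s_{q+2}$. The agent in position $q$ can report $(x,s_{q+2})$. The bids then form $G_{q+1}$ on all times except $s_q$, and she is in position $q+1$. Her utility becomes positive, contradicting IC. ∎

Let $p$ consist of the rewards, in decreasing order, of one flat instance with $n$ times from $\mathcal T$. Their sum is at most $1$, so $p$ is a ladder.

Suppose that a flat instance with $m$ times from $\mathcal T$ has $j$ rewards above $p_j+\epsilon$. Some $x\in X$ lies in $(p_j,p_j+\epsilon]$. For this $x$ we have $N^m_x\ge j>N^n_x$, contradicting Claim 3.2. This proves the theorem for flat instances.

For a general instance, openness lets us make every agent of cost above $1$ absent. Lemma 2.3 then reduces it to a flat instance. ∎

### 3.3 The optimal decentralization

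**Theorem 3.3.** *Let $k_1<\dots<k_h$ be a schedule, and let $\sigma=\sum_{j=1}^h1/k_j$.*

*(i) If $\sigma>1$, no deterministic, open, anonymous, pair-proof mechanism meets the schedule.*

*(ii) If $\sigma<1$, a Prize Ladder meets it.*

*Proof.* (i) Suppose that such a mechanism meets the schedule. Fix $0<\epsilon<1/n$, and take $p$ and $\mathcal T$ from Theorem 3.2.

For each $j$, Lemma 2.2 gives an instance with $k_j$ present agents in which every selected agent has positive utility. We choose their times in $\mathcal T$ and their costs in $(1/k_j-\epsilon,\,1/k_j)$. Here $k^*=k_j$, so at least $j$ agents are selected, each with reward above $1/k_j-\epsilon$. Theorem 3.2 gives $p_j>1/k_j-2\epsilon$. Summing over $j$ gives $1>\sigma-2h\epsilon$. Since $\epsilon$ can be arbitrarily small, $\sigma\le1$.

(ii) Set $p_j=1/(\sigma k_j)>1/k_j$ for $j\le h$, and $p_j=0$ for $j>h$. Suppose that $\ell<h$ agents are selected. It suffices to show that $k^*<k_{\ell+1}$.

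If everyone is selected, then $k^*\le\ell<k_{\ell+1}$. Otherwise, consider the last unselected agent in the visiting order. Her offer is $p_{s+1}$ for some $s\le\ell$, and exactly $\ell-s$ agents follow her. By consistency, she and all agents before her have cost at least $p_{s+1}>1/k_{s+1}$. The reward covers at most $k_{s+1}-1$ of them. Since the schedule is strictly increasing,
$$k^*\le k_{s+1}-1+(\ell-s)\le k_{\ell+1}-1.\qquad∎$$

**Corollary 3.4.** *The following hold for deterministic, open, anonymous, pair-proof mechanisms.*

1. *For fixed $C\ge1$, the optimal $\alpha$ for which a mechanism always selects at least $\alpha k^*-C$ agents is $(1+o(1))/\ln n$.*
2. *Among guarantees for large $k^*$ that do not depend on $n$, $\Omega(k^*/\log^{1+\delta}k^*)$ is achievable for every $\delta>0$, and $\Omega(k^*/\log k^*)$ is not.*
3. *If $n\ge2$ and the mechanism always selects someone when some cost is below $1$, then it selects only one agent in some instance with $k^*=n$.*

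*Proof.* For item 1, let $g=\lfloor H_n\rfloor+1$, where $H_n$ is the $n$-th harmonic number. The schedule $k_j=jg$ has $\sigma<1$, so a ladder selects at least $\lfloor k^*/g\rfloor$ agents.

Conversely, a mechanism with guarantee $\alpha k^*-C$, where $0<\alpha\le1$, meets the schedule $k_j=\lceil(j+C)/\alpha\rceil$ for $j\le h=\lfloor\alpha n-C\rfloor$. If $\alpha\ge1/\ln n$ and $n$ is large, then $h\ge1$ and
$$1\ge\sum_{j=1}^h\frac{\alpha}{j+C+1}\ge\alpha\ln\frac{\alpha n}{C+2}\ge\alpha\big(\ln n-\ln\ln n-\ln(C+2)\big).$$

For item 2, the schedule $k_j=\lceil\gamma j\ln^{1+\delta}(j+1)\rceil$ has $\sigma<1$ for a large enough constant $\gamma$. A guarantee of $\Omega(k^*/\log k^*)$ would meet schedules with $k_j=O(j\log(j+1))$, whose reciprocals have a divergent sum.

For item 3, apply Theorem 3.3(i) to the schedule $(1,n)$. ∎

Any guarantee on the time of the first solution requires selecting someone. So item 3 extends the incompatibility of efficiency and decentralization, proved for non-revelation mechanisms in [GKPT24, Theorem 3.5], to this class of revelation mechanisms.

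### 3.4 The revelation gap is reversed

In a non-revelation mechanism, agent $i$ either abstains or submits a solution at a time no earlier than $t_i$. Suppose that $\ell$ solutions arrive, and break ties by index. The Equal Reward Rule pays each solution $1/\ell$. The Harmonic Rule pays the $j$-th solution $1/(m_\ell+j-1)$, where $m_\ell$ is the least positive integer that keeps the total at most $1$.

By [GKPT24, Theorems 3.2 and 3.3], both rules have pure Nash equilibria. Every such equilibrium has at least $k^*/2$ and $(1-1/e)k^*-8$ participants, respectively.

**Proposition 3.5.** *If no cost is a unit fraction, then no coalition has a profitable deviation from any pure Nash equilibrium of either rule.*

*Proof.* All rewards are unit fractions, so every participant has positive utility. She therefore still participates after a profitable deviation.

Let $i$ be a member who gains, and compare her new reward with what she would get by unilaterally submitting at time $t_i$. Her new reward must be higher, by the equilibrium condition. The number of solutions is at least as large as after that unilateral deviation. This is already a contradiction for the Equal Reward Rule.

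For the Harmonic Rule, $m_\ell$ is nondecreasing in $\ell$. So the new rank $j$ of agent $i$ is strictly smaller than her rank after the unilateral deviation. Hence the first $j$ participants of the equilibrium are other agents, and they precede any submission available to $i$.

Those of them outside the coalition still precede $i$. Those inside it do not lose utility, so their new ranks are at most their old ranks, which are at most $j$. They too precede $i$. Thus $j$ agents precede the agent of rank $j$, a contradiction. ∎

Excluding unit fractions does not help revelation mechanisms. If $\epsilon$ is irrational and below $1/(n(n+1))$, the proof of Theorem 3.3(i), including its use of Theorem 3.2, involves no instance with such a cost.

## 4 Non-Anonymous Mechanisms

In this section, mechanisms may use the agents' identities and may react to any bid. We first show that they cannot asymptotically beat the Harmonic Rule (Theorem 4.1). We then recover the bound of Theorem 3.3(i) when costs are unrelated to times (Theorem 4.2).

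### 4.1 No mechanism beats $1-1/e$

**Theorem 4.1.** *Fix $\alpha\in(0,1]$ and $C\ge0$. Suppose that, for every $n$, some deterministic pair-proof mechanism always selects at least $\alpha k^*-C$ agents. Then $\alpha\le1-1/e$.*

*Proof.* Fix $K$ and let $n=K(K+1)/2$. For $s=1,\dots,K$, form a group of $s$ agents with costs in $(1/(s+1),1/s)$. Choose the times and costs as in Lemma 2.2.

Process the groups in the order $s=K,\dots,1$. In stage $s$, as long as some present agent of group $s$ is unselected, make her absent. By Lemma 2.2, every selected agent has positive utility. By Lemma 2.1(b), she remains selected for the rest of the process.

At the end, all remaining agents are selected. Let $\ell$ be their number, and let $z_s$ be the number of them in groups $s+1,\dots,K$. At most $\ell$ agents are selected at any point of the process.

Consider the instance at the start of stage $s$. Group $s$ is intact, and the cheaper groups contain exactly $z_s$ present agents, all selected. Lower the costs of these $z_s$ agents to $0$, slowest first. By Lemmas 2.1(a) and 2.2, the selected set does not change. The new instance has $k^*\ge z_s+s$, so
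$$\ell\ge\alpha(z_s+s)-C.\tag{1}$$

Let $D=\lfloor(\ell+C)/\alpha\rfloor-\ell\ge0$. By (1), at least $s-D$ of the final agents belong to groups $1,\dots,s$. Taking $s=j+D$, the $j$-th most expensive final agent has cost above $1/(j+D+1)$. This remains true if $j+D>K$, because every cost exceeds $1/(K+1)$. By IR,
$$1\ge\sum_{j=1}^{\ell}\frac1{j+D+1}\ge\ln\frac{\ell+D+2}{D+2}.$$
Therefore
$$\ell\le(e-1)(D+2)\le(e-1)\big((1/\alpha-1)\ell+C/\alpha+2\big).$$
By (1) with $s=K$, we have $\ell\to\infty$ as $K\to\infty$. Dividing by $\ell$ gives $1\le(e-1)(1/\alpha-1)$, that is, $\alpha\le1-1/e$. ∎

### 4.2 Budget-feasible procurement

Now remove the times, and let every nonnegative cost vector be an instance. This is the model of [Sin10] with unit values.

Call an agent absent if her cost is $2$. Any agent can submit this bid, so Lemma 2.1(b) holds with equal utilities. Lemmas 2.1(a), 2.2 and 2.3 hold with the same proofs, without the conditions on times or openness.

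**Theorem 4.2.** *Let $k_1<\dots<k_h$ satisfy $\sum_j1/k_j>1$. For all sufficiently large $n$, no deterministic pair-proof mechanism for budget-feasible procurement meets this schedule.*

*Proof.* Choose numbers $0<x_j<1/k_j$ with $\sum_jx_j>1$. For $A\subseteq[n]$, let $r_i(A)$ be the reward of $i$ in the flat instance whose present agents are $A$. Order each set $A$ by index.

By Ramsey's theorem, for large $n$ there is a set $H$ of $k_h$ agents with the following property. For each $x\in\{x_1,\dots,x_h\}$ and each $A\subseteq H$, the set of positions with reward above $x$ depends only on $m=|A|$ and $x$. Denote it by $P^m_x$.

**Claim 4.1.** *There are no distinct $a,b\in A$ with $r_a(A),r_b(A)\le x$ and $r_a(A\setminus\{b\}),r_b(A\setminus\{a\})>x$.*

*Proof.* Suppose there are, and choose $y>x$ below both of the last two rewards. Starting from the flat instance on $A$, raise the cost of $a$ to $y$. She is now unselected, since otherwise Lemma 2.1(a) would give $r_a(A)\ge y$. By Lemma 2.1(b), agent $b$ has utility $r_b(A\setminus\{a\})>y$.

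Now raise the cost of $b$ to $y$. By Lemma 2.1(a), $b$ has positive utility and $a$ has utility $0$. Raising the two costs in the opposite order reaches the same instance, with the opposite conclusion. ∎

**Claim 4.2.** *$|P^{m+1}_x|\ge|P^m_x|$ for all $m<k_h$.*

*Proof.* This is clear if $P^m_x\subseteq P^{m+1}_x$. Otherwise, let $u$ be the smallest element of $P^m_x\setminus P^{m+1}_x$.

Take any $v\in P^m_x$ with $v\ge u$, and any $A\subseteq H$ of size $m+1$. Let $a$ and $b$ be the agents in positions $u$ and $v+1$ of $A$. Then $a$ has position $u$ in $A\setminus\{b\}$, and $b$ has position $v$ in $A\setminus\{a\}$. Claim 4.1 forces $v+1\in P^{m+1}_x$.

So the map that fixes positions below $u$, and adds $1$ to the others, is an injection from $P^m_x$ to $P^{m+1}_x$. ∎

Suppose that the mechanism meets the schedule. For each $j$, apply Lemma 2.2 to $k_j$ agents of $H$ with costs in $(x_j,1/k_j)$. At least $j$ of them have positive utility and reward above $x_j$. By Lemma 2.3, $|P^m_{x_j}|\ge j$ for some $m\le k_h$.

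By Claim 4.2, the $j$-th largest reward in the flat instance on $H$ exceeds $x_j$. This holds for every $j$, so the rewards in that instance sum to more than $1$, a contradiction. ∎

As in Corollary 3.4, this rules out a guarantee of $\alpha k^*-C$ for all $n$, whatever the constants $\alpha>0$ and $C$.

The bound is nearly attained. For a schedule with $\sigma<1$, run the ladder of Theorem 3.3(ii) in a fixed order. The proof of Theorem 3.1 still applies. If $\ell<h$ agents are selected, every other agent has cost above $1/k_{\ell+1}$, so $k^*\le\ell+k_{\ell+1}-1$. Hence at least $j$ agents are selected whenever $k^*\ge k_j+j-1$.

## 5 Strict Gains and Randomization

We return to the model of Section 2, and show that nearly full decentralization is possible if every colluder must gain strictly (Theorem 5.1), or if the mechanism may randomize (Theorem 5.2).

The mechanism $\mathcal M^{\text{Block}}$ applies the payments of I-GSP within blocks of agents. It first discards all bids of cost at least $1$. If the remaining $m$ bids are inconsistent, it selects nobody. Otherwise it ranks them from slowest to fastest, breaking ties by index, so that $\hat c_1\le\dots\le\hat c_m$.

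Set $a=0$ and $B=1$. For $d=2^{\lceil\log_2n\rceil},\dots,4,2$, repeat the following while $a+d\le m$.

1. *Probe* rank $a+d$. If $(d-1)\hat c_{a+d}>B$, move on to the next value of $d$.
2. Otherwise, *accept a block* of size $d$. Select ranks $a+1,\dots,a+d-1$ and pay each such rank $i$ the amount $\hat c_{i+1}$. Subtract the payments from $B$, and increase $a$ by $d$.

The mechanism is open, anonymous and IR, and it never pays more than $1$ in total.

**Theorem 5.1 (Block I-GSP).** *$\mathcal M^{\text{Block}}$ is weakly group strategyproof, and selects at least $k^*-2-4\log_2(k^*+1)$ agents.*

*Proof.* First, a probed rank is never selected. It lies above all ranks selected so far. It is also a multiple of the current $d$, and hence of every later block size. A block never selects a multiple of its size.

Second, we prove weak group strategyproofness. Suppose that every member of a coalition gains. Then every member is selected and has true cost below $1$. So the same $m$ agents are ranked as under truthful bids, and their bids are consistent.

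A member can only move down relative to a non-member. If member $i$ moves below a non-member $z$ who was below her, she is paid at most $c_z\le c_i$ and does not gain. Therefore the relative order of each member and each non-member is unchanged, and all non-members keep their ranks.

The truthful run and the deviating run thus agree until a rank occupied by a member is first probed or selected. This must happen, since members are selected. It cannot be a probe, since probed ranks are never selected. So both runs accept a block that contains a member and ends in a non-member.

Take the member with the highest true rank $i$ in this block. Rank $i+1$ belongs to a non-member, and the member's truthful reward is $c_{i+1}$. After the deviation she is still below that non-member, so she is paid at most $c_{i+1}$. She does not gain, a contradiction.

Third, we count the selected agents under truthful bids. At termination, either $a+2>m$ or $c_{a+2}>B$. In the first case $k^*\le m+1\le a+2$, because the reward covers at most one discarded agent. In the second case, the payments are costs of distinct agents of rank at most $a$. Hence $\sum_{i\le a+2}c_i>1$, and $k^*\le a+1$.

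The number of selected agents is $a$ minus the number of accepted blocks. An accepted block of size $d$ has $d-1\le k^*$, so at most $\log_2(k^*+1)$ sizes occur. It remains to show that each size occurs at most four times.

The first size occurs at most once. For a later size $d$, consider the values of $a$ and $B$ when size $2d$ ended. If $a+2d>m$, at most one block of size $d$ fits. Otherwise $(2d-1)c_{a+2d}>B$. Every agent selected after the first two blocks of size $d$ is paid at least $c_{a+2d}$. Three further blocks would therefore cost at least
$$3(d-1)\,c_{a+2d}\ge(2d-1)\,c_{a+2d}>B,$$
which is impossible. ∎

To stop indifferent agents from helping, we mix in a lottery that makes every effective misreport costly. The lottery is a random posted price [BDM64]. Mixing with a strictly truthful mechanism is used for a related purpose in [FKKV13].

**Theorem 5.2.** *There is a randomized mechanism, IR and within budget in every realization, that is group strategyproof with respect to expected utilities. It selects at least $k^*-3-4\log_2(k^*+1)$ agents in expectation.*

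*Proof.* The bound is trivial for $n=1$, so let $n\ge2$. With probability $1-1/n$, run $\mathcal M^{\text{Block}}$. Otherwise, draw an agent $i\in[n]$ and a price $P\in[0,1]$, both uniformly. If $\hat c_i<P$, select $i$ at price $P$ with probability $1-\hat t_i/(2T)$. Since $k^*\le n$, the expected number of selected agents is at most $1$ below the bound of Theorem 5.1.

The expected utility of agent $i$ in the lottery is
$$\frac1n\Big(1-\frac{\hat t_i}{2T}\Big)\int_{\min\{\hat c_i,1\}}^{1}(P-c_i)\,dP,$$
which depends only on her own bid. If $c_i<1$, it is uniquely maximized by the truthful bid. If $c_i\ge1$, it is negative whenever $\hat c_i<1$, while bids with $\hat c_i\ge1$ are ignored in both branches.

Consider a deviation in which no member's expected utility decreases. Let $S$ be the set of members who misreport, excluding those with both $c_i\ge1$ and $\hat c_i\ge1$. Every agent in $S$ loses strictly in the lottery, so she must gain strictly in $\mathcal M^{\text{Block}}$. By Theorem 5.1, $S$ is empty. The deviation therefore changes nobody's utility. ∎

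## 6 Conclusion

Among deterministic, open, anonymous mechanisms, the advantage of revelation depends on agents being unwilling to do each other a free favor. Once pairs may collude, fixed prizes are optimal up to the boundary case $\sum_j1/k_j=1$, and they fall short of the known non-revelation rules by a logarithmic factor.

Several questions remain. We do not know whether Theorem 4.1 is tight, or whether the logarithmic bound extends to all deterministic mechanisms on consistent profiles. We also do not know whether the additive loss in Section 5 can be made constant. The mechanisms of that section give no guarantee on the time of the first solution. Finally, our positive results do not cover coalitions that exchange money.
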